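# How Separable Is an $\ell_\infty$-Smooth Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign gradient descent is analyzed either under smoothness with respect to the $\ell_\infty$-norm, with constant $L_\infty$, or under separable smoothness, with one constant $l_i$ per coordinate. The second assumption implies the first with $L_\infty=\sum_i l_i$, but the converse can lose a factor of the dimension $d$. We show that, for convex functions, the dimension disappears once a small error is allowed. On any cube of radius $R$, a convex $\ell_\infty$-smooth function is within $O(L_\infty R^2/\sqrt{\log K})$ of a convex, separably smooth function with $\sum_i l_i\le KL_\infty$. This is a nonlinear counterpart of the little Grothendieck inequality, and the rate is optimal. More precisely, we determine the worst-case error up to universal constants for all $K$ up to a constant fraction of $d$, including its dependence on how far beyond the cube the assumptions hold. Without convexity, no dimension-free approximation exists. The same rate holds for the spectral norm, provided that the weights act on both sides of the matrix.

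## 1 Introduction

Sign gradient descent (signGD) minimizes $f\colon\mathbb R^d\to\mathbb R$ by stepping along $-\operatorname{sign}(\nabla f)$. It is steepest descent for the maximum norm (Kelner et al., 2014), which suggests the assumption of *$\ell_\infty$-smoothness*,

$$\|\nabla f(x')-\nabla f(x)\|_1\le L_\infty\|x'-x\|_\infty. \tag{1}$$

Bernstein et al. (2018) work instead with *separable smoothness*,

$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|x'-x\|_{\mathbf L}^2, \tag{2}$$

where $\mathbf L=\operatorname{diag}(l_1,\dots,l_d)$ and $\|u\|_{\mathbf L}^2=\sum_i l_iu_i^2$.

**Comparing the Two Assumptions.** Balles et al. (2020) showed that 1-smoothness with respect to $\|\cdot\|_{\mathbf L}$ implies Eq. (1) with $L_\infty=\sum_i l_i$, and that the weaker condition suffices for the existing analyses of sign-based methods. They also related both constants to the axis-alignment of the Hessian. Tight stochastic rates under Eq. (1) have since been obtained (Tao et al., 2026).

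The two conditions differ in what they keep fixed. Eq. (1) lets the sharply curved coordinates change from point to point, whereas Eq. (2) prescribes one set of weights for all points. The distinction matters, because guarantees for AdaGrad and Adam are stated in terms of $\sum_i l_i$ (Jiang et al., 2024; Xie et al., 2024). The best general converse we know of is that one can take $\sum_i l_i\le dL_\infty$ (Xie et al., 2025b).

However, the standard example with a gap of order $d$ is nearly constant on the unit cube (Section 2.1). This raises a question that, to our knowledge, has not been considered. *Is every $\ell_\infty$-smooth function close to a separably smooth one, with a constant that does not depend on the dimension?*

**Contributions.** Normalize $L_\infty=1$ and measure distances uniformly on $[-1,1]^d$. Suppose that $f$ is convex and smooth on $[-M,M]^d$, where $1\le M\le\infty$, and allow the budget $\sum_i l_i\le K$. We prove that, for $4\le K\le d/1120$, the worst-case distance to a separably smooth function is of exact order

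$$\min\Big\{\varepsilon,\ \frac{\varepsilon^2d}{K}\Big\},\qquad \varepsilon:=\max\Big\{\frac1{\sqrt{\log K}},\ \frac1M\Big\}. \tag{3}$$

For convex functions on $\mathbb R^d$, the answer to the question is therefore yes. In high dimension, a small error $\delta$ costs a budget of $\exp(\Theta(1/\delta^2))$.

The term $1/M$ shows that separability inside the cube depends on the behavior of $f$ far outside it. If the assumptions hold only on the cube itself, or if convexity is dropped, a constant error remains until $K$ is of order $d$.

We also find the optimal rate $(\log K)^{-1/4}$ for approximating gradients, and we extend the dimension-free bound to block norms and the spectral norm. Table 1 gives an overview. All proofs are in Appendix A.

| Function class | Worst-case error |
|---|---|
| Convex quadratics | $0$ for $K\ge\pi/2$ (classical) |
| Convex and smooth on $\mathbb R^d$ | $\Theta(1/\sqrt{\log K})$ |
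| Convex and smooth on $[-M,M]^d$ | $\Theta(1/\sqrt{\log K}+1/M)$ |
| Smooth on $\mathbb R^d$, not necessarily convex | $\Theta(1)$ |

*Table 1. Distance on the unit cube from functions with $L_\infty=1$ to separably smooth functions with budget $K$, when $d$ is large compared to $K$.*

## 2 Exact and Approximate Separability

We first recall what is known when no error is allowed, and then fix the setting for the rest of the paper.

### 2.1 Exact Comparisons

For a positive semi-definite matrix $H$, Balles et al. (2020) define $L_{\rm sep}(H)$ as the least trace of a diagonal matrix $\mathbf L\succeq H$. This program is dual to the semidefinite relaxation of $L_\infty(H)=\max_{\|u\|_\infty\le1}u^\top Hu$. The little Grothendieck inequality (Grothendieck, 1953; Nesterov, 1998; see Pisier, 2012) therefore gives

$$L_\infty(H)\le L_{\rm sep}(H)\le\tfrac\pi2L_\infty(H).$$

On convex quadratics, the two assumptions are equivalent up to a constant.

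Beyond quadratics, the equivalence fails. For $d\ge2$ and $\beta=\log d$, the function $\beta^{-2}\log\sum_i e^{\beta x_i}$ satisfies Eq. (1) with $L_\infty=1$. Each diagonal entry of its Hessian equals $1/4$ somewhere in the unit cube, which forces $\sum_i l_i\ge d/4$. Yet on that cube the function is within $1/\log d$ of a constant.

### 2.2 Setting

A differentiable function is *1-smooth* with respect to a norm $\|\cdot\|$ on a convex set if $\|\nabla f(x')-\nabla f(x)\|_*\le\|x'-x\|$ on that set. It then satisfies the usual quadratic upper bound with remainder $\frac12\|x'-x\|^2$.

Write $Q_r=[-r,r]^d$, $Q=Q_1$ and $Q_\infty=\mathbb R^d$. For $1\le M\le\infty$, let $\mathcal F_M$ be the class of functions that are convex and 1-smooth with respect to $\|\cdot\|_\infty$ on $Q_M$. We call $h$ *$K$-separable* on a set if it satisfies Eq. (2) there with $l_i\ge0$ and $\sum_i l_i\le K$. Every $f\in\mathcal F_M$ is $d$-separable on $Q$, with $l_i=1$, so only $K<d$ is of interest.

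Throughout, $\varepsilon$ is the quantity in Eq. (3), and $\log$ is the natural logarithm. A general constant $L_\infty$ and a cube with center $x_0$ and radius $R$ are handled by passing to $f(x_0+Rx)/(L_\infty R^2)$. Budgets then scale with $L_\infty$ and errors in function value with $L_\infty R^2$.

## 3 A Dimension-Free Converse

We need one set of weights that serves every point of the cube. The obstacle would be a large family of gradients with substantial mass on disjoint sets of coordinates. We show that convexity and smoothness together rule out such families.

### 3.1 Gradients Cancel under Random Signs

The first step holds in any norm.

**Lemma 1.** *Let $f$ be convex and 1-smooth with respect to a norm $\|\cdot\|$ on the ball of radius $M\ge1$ around $0$. Let $N=2^n$ with $n\ge1$, let $x_1,\dots,x_N$ lie in the unit ball, and put $g_k=\nabla f(x_k)-\nabla f(0)$. For independent uniform signs $\sigma_k$,*

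$$\mathbb E\Big\|\sum_{k=1}^N\sigma_kg_k\Big\|_*\le\alpha N,\qquad \alpha:=\frac32\max\Big\{\frac1{\sqrt n},\frac1M\Big\}. \tag{4}$$

The proof arranges the gradients on a binary tree and walks down the tree in $n$ steps of length $\tau$. Smoothness keeps the expected value of $f$ at the endpoint of order $n\tau^2$. If the gradients did not cancel, convexity would force a value of order $n\tau$. The walk leaves the unit ball, which is how $M$ enters.

### 3.2 A Common Envelope

In the $\ell_1$-norm, vectors with disjoint supports cannot cancel. A greedy selection turns this observation into a bound for all gradients at once. Absolute values, maxima and positive parts of vectors are taken elementwise.

**Lemma 2.** *Let $f\in\mathcal F_M$, and let $N$ and $\alpha$ be as in Lemma 1. There is a vector $w\ge0$ with $\|w\|_1\le\alpha N$ such that*

$$\big\|(|\nabla f(x)-\nabla f(0)|-w)_+\big\|_1\le\alpha\qquad\text{for all }x\in Q.$$

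Both lemmas have antecedents in Banach space theory. Tree and martingale arguments for uniform convexity go back to James (1972), Enflo (1972) and Pisier (1975). Grelier and Raja (2021) show that a bounded closed convex set carrying a bounded, convex, uniformly convex function is super weakly compact. In $L^1$, weak compactness means uniform integrability, by the Dunford–Pettis theorem. Applied to the conjugate of $f$, these results point to a version of Lemma 2 for $M=\infty$ without rates. Our proofs are direct and use none of them.

*Side note.* Balles et al. (2020) observe that the gradient density $\|g\|_1^2/(d\|g\|_2^2)$ has no useful global lower bound. Lemma 2 provides a weighted substitute. Put $\mu=w/\|w\|_1$ and clip $g=\nabla f(x)-\nabla f(0)$ to the envelope $w$, obtaining $p$. If $\|g\|_1\ge2\alpha$, then $\|p\|_1^2/\sum_{\mu_i>0}(p_i^2/\mu_i)\ge\|p\|_1/\|w\|_1\ge1/N$, in every dimension.

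### 3.3 The Approximation Theorem

We now mix the envelope with uniform weights and take a Moreau envelope in the resulting metric.

**Theorem 1.** *Let $f\in\mathcal F_M$ and $4\le K\le d$, and put $\delta=13\min\{\varepsilon,\varepsilon^2d/K\}$. There are weights $l_i>0$ with $\sum_i l_i=K$ and a convex function $h$, satisfying Eq. (2) on $\mathbb R^d$ with these weights, such that*

$$0\le f(x)-h(x)\le\delta\qquad\text{for all }x\in Q.$$

*Moreover, for all $x,x'\in Q$,*

$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\|x'-x\|_{\mathbf L}^2+2\delta. \tag{5}$$

Eq. (5) says that $f$ itself is separably smooth, with weights $2l_i$, up to an additive slack. Equivalently, its exact values and gradients form an inexact oracle for a separably smooth problem in the sense of Devolder et al. (2014). Analyses that tolerate such a slack thus apply to all convex $\ell_\infty$-smooth functions, without a dependence on $d$.

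## 4 Understanding the Rate

The example of Section 2.1 suggests an error of order $1/\log K$. We now show that the larger error in Theorem 1 is necessary, and we examine the role of each assumption.

### 4.1 A Doubly Smoothed Maximum

Our hard instances are smoothed versions of

$$\max_k\ \big(z_k+\gamma|x_k|\big).$$

The vector $z$ selects which of $N$ coordinates $x_k$ carries a kink of size $\gamma$. Any of them can be selected, so separable smoothness must assign weight to all of them.

An entropy term of temperature $\theta$ smooths the maximum in $x$ at cost $\gamma^2/\theta$, and it preserves the selection if $\theta\lesssim1/\log N$. This permits $\gamma\approx1/\sqrt{\log N}$. The same term would cost $\log N$ in the variable $z$, so we add a quadratic term that smooths in $z$ with respect to the Euclidean norm. A Hadamard transform then converts Euclidean smoothness into $\ell_\infty$-smoothness.

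Formally, let $N\ge2$, $\theta=1/(16\log 2N)$ and $a_0=1/2$. For $a=(a_1,\dots,a_N)$, define

$$S(a)=\max_{\pi}\ \sum_{k=0}^N\Big(\pi_ka_k-\frac{\pi_k^2}{16}-\theta\,\pi_k\log\pi_k\Big),$$

where $\pi$ ranges over probability vectors indexed by $\{0,\dots,N\}$.

**Lemma 3.** *The function $S$ is convex and infinitely differentiable, with $\partial_kS=\pi_k>0$ for the maximizer $\pi$. At every $a$ there are numbers $0\le q_k\le8$ such that $\nabla^2S(a)\preceq\operatorname{diag}(q_1,\dots,q_N)$ and*

$$\sum_{k=1}^Nq_k\le\min\big\{16\log2N,\ \ 4+8\,\#\{k\ge1:a_k>\tfrac14\}\big\}. \tag{6}$$

*If $a=te_k$ with $t\ge1$, then $\pi_k\ge1/2$.*

The two bounds in Eq. (6) produce the two terms in $\varepsilon$.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For $1\le M\le\infty$ and $4\le K\le d/1120$, there is $f\in\mathcal F_M$ such that every $K$-separable function $h$ on $Q$, convex or not, satisfies*

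$$\sup_{Q}|f-h|\ge c\min\{\varepsilon,\ \varepsilon^2d/K\}.$$

Together with Theorem 1, this establishes Eq. (3). For $M=\infty$, the error is of order $1/\sqrt{\log K}$ until $K$ reaches about $d/\sqrt{\log d}$. It then falls to order $1/\log d$ at $K=d/1120$.

For finite $M$, no dimension-free budget brings the error below order $1/M$. The instances showing this are convex on all of $\mathbb R^d$, so it is smoothness that is needed far from the cube.

### 4.2 The Role of Convexity

Conversely, global smoothness does not help if convexity is missing.

**Proposition 1.** *For $d\ge4$, there is a function $f$ that is 1-smooth with respect to $\|\cdot\|_\infty$ on $\mathbb R^d$ such that every $K$-separable $h$ on $Q$ satisfies*

$$\sup_Q|f-h|\ge\frac1{360}-\frac Kd.$$

The tangent plane at $0$ already achieves error $1/2$. In the nonconvex case, a budget of $o(d)$ thus improves on this by at most a constant factor.

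### 4.3 Approximating Gradients

Sign-based methods access $f$ through its gradient. For gradients, the optimal rate is the square root of the rate for function values.

**Proposition 2.** *Let $K\ge4$, and let $\mathcal H_K$ consist of the functions that are 1-smooth on $Q$ with respect to some norm $\|\cdot\|_{\mathbf L}$ with $\sum_i l_i\le K$.*

*(a) For every $f\in\mathcal F_\infty$, there is a convex $h\in\mathcal H_K$ with*
$$\sup_Q\|\nabla f-\nabla h\|_1\le53(\log K)^{-1/4}.$$

*(b) If $d\ge6\cdot10^6K^4$, there is $f\in\mathcal F_\infty$ such that every $h\in\mathcal H_K$ satisfies*
$$\sup_Q\|\nabla f-\nabla h\|_1\ge\tfrac1{2000}(\log K)^{-1/4}.$$

## 5 Block Norms and the Spectral Norm

Balles et al. (2020) also consider the block maximum norm $\max_B\|x_B\|_2$. Theorems 1 and 2 hold for this norm, with one weight per block and with $d$ replaced by the number of blocks (Appendix A.3).

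The spectral norm requires a new argument, since matrices have no elementwise envelope. For positive semi-definite $A$ and $B$, let

$$\|U\|_{A,B}^2=\operatorname{tr}(U^\top AU)+\operatorname{tr}(UBU^\top).$$

We call a function of a matrix *two-sided $K$-separable* if it satisfies Eq. (2) with $\|\cdot\|_{A,B}$ in place of $\|\cdot\|_{\mathbf L}$, where $\operatorname{tr}A+\operatorname{tr}B\le K$. For quadratics, such weights are supplied by the noncommutative little Grothendieck inequality (Pisier, 1978; Haagerup, 1985). The qualitative analogue of Lemma 2 is Akemann's (1967) characterization of weak compactness.

**Theorem 3.** *Let $K\ge4$, and let $f$ be convex and 1-smooth with respect to the spectral norm on $\{X\in\mathbb R^{m\times m'}:\|X\|_{\rm op}\le M\}$, where $1\le M\le\infty$. There is a convex, two-sided $K$-separable function $h$ on $\mathbb R^{m\times m'}$ with*

$$0\le f(X)-h(X)\le12\,\varepsilon\qquad\text{whenever }\|X\|_{\rm op}\le1.$$

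*If $\min\{m,m'\}\ge1120K^2$, the order $\varepsilon$ cannot be improved.*

*Side note.* One-sided preconditioners are analyzed under the condition with $B=0$ (Xie et al., 2025a; An et al., 2025). For that condition, the theorem fails even on the quadratic $f(X)=\frac12\|Xe_1\|_2^2$. Indeed, some unit vector $a$ has $a^\top Aa\le K/m$. Comparing the second differences of $f$ and $h$ at $0$ along $ae_1^\top$ gives an error of at least $\frac14(1-K/m)$.

## 6 Conclusion

Separable smoothness is stronger than $\ell_\infty$-smoothness, and we have measured by how much. For convex functions on $\mathbb R^d$, the two are equivalent on each cube up to an error $\delta$, at a price of $\exp(\Theta(1/\delta^2))$ in the worst case over all dimensions. This places convex functions between convex quadratics, for which the price is $\pi/2$, and nonconvex functions, for which it is proportional to $d$. Since the price is exponential, the result also supports the use of $L_\infty$ whenever a method can be analyzed with it directly.

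We have left two points open. We did not optimize constants, and for $d/1120<K<d$ we give only the upper bound. In addition, our weights are found by maximizing a nonconcave function over the cube, so the theorems assert their existence and do not provide an efficient way to compute them.

# Supplementary Material

## A Proofs

The proofs follow the order of the main text. Subtracting the tangent plane at $0$ from both $f$ and its approximant changes none of the statements. In all upper bounds, we therefore assume $f(0)=0$ and $\nabla f(0)=0$. Then $f\ge0$ by convexity.

We begin with a property of the Moreau envelope that is used in Theorems 1 and 3.

**Lemma 4.** *Let $f$ be convex and continuously differentiable on the unit ball of a norm $\|\cdot\|$. Let $H\succeq0$, write $\|u\|_H^2=\langle u,Hu\rangle$, and suppose that*

$$\langle\nabla f(x),u\rangle\le\tfrac12\|u\|_H^2+\delta\qquad\text{whenever }\|x\|\le1,\ \|u\|\le2. \tag{7}$$

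*Then there is a convex differentiable $h$, satisfying Eq. (2) everywhere with $\|\cdot\|_H$, such that $0\le f-h\le\delta$ on the unit ball. Moreover, $f$ satisfies Eq. (5) on the unit ball with $\|\cdot\|_H$.*

*Proof.* Define

$$h(x)=\min_{\|y\|\le1}\ f(y)+\tfrac12\|x-y\|_H^2.$$

This is a partial minimum of a jointly convex function, hence convex. If $y$ attains the minimum at $x$, using the same $y$ at $x'$ gives

$$h(x')\le h(x)+\langle H(x-y),x'-x\rangle+\tfrac12\|x'-x\|_H^2.$$

A convex function touched from above by a differentiable function is differentiable at the point of contact, with the same gradient. This proves Eq. (2).

For $\|x\|\le1$, the choice $y=x$ gives $h(x)\le f(x)$. Convexity and Eq. (7) give

$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle\le\tfrac12\|x-y\|_H^2+\delta$$

for all $\|y\|\le1$, so $f(x)-h(x)\le\delta$.

Finally, with $u=x'-x$, convexity and two applications of Eq. (7) give

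$$f(x')-f(x)-\langle\nabla f(x),u\rangle\le\langle\nabla f(x'),u\rangle+\langle\nabla f(x),-u\rangle\le\|u\|_H^2+2\delta.\qquad\square$$

### A.1 Proofs for Section 3

*Proof of Lemma 1.* Index the points by $\xi\in\{-1,1\}^n$, and fix the signs $\sigma_\xi$ for now. For $1\le j\le n$ and a prefix $v\in\{-1,1\}^{j-1}$, put

$$\Delta_v=\sum_{\xi:\ (\xi_1,\dots,\xi_{j-1})=v}\xi_j\,\sigma_\xi\,g_\xi.$$

Choose $s_v$ with $\|s_v\|=1$ and $\langle\Delta_v,s_v\rangle=\|\Delta_v\|_*$. With $\tau=\min\{n^{-1/2},M/n\}$, define

$$y_\xi=\tau\sum_{j=1}^n\xi_j\,s_{(\xi_1,\dots,\xi_{j-1})}.$$

All partial sums have norm at most $n\tau\le M$. For uniformly random $\xi$, they form a martingale with increments of norm $\tau$. In the quadratic upper bound for each increment, the linear term has mean zero. Hence

$$\frac1N\sum_\xi f(y_\xi)\le\frac{n\tau^2}2\qquad\text{and}\qquad\frac1N\sum_\xi f(-y_\xi)\le\frac{n\tau^2}2. \tag{8}$$

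The quadratic upper bound at $x_\xi$, evaluated at $0$, gives $\langle g_\xi,x_\xi\rangle-f(x_\xi)\le\frac12$. By convexity and $f\ge0$,

$$\sigma_\xi\langle g_\xi,y_\xi\rangle\le f(\sigma_\xi y_\xi)+\langle g_\xi,x_\xi\rangle-f(x_\xi)\le f(y_\xi)+f(-y_\xi)+\tfrac12.$$

Summing over $\xi$ and using Eq. (8), we obtain

$$\tau\sum_{j=1}^n\ \sum_{v\in\{-1,1\}^{j-1}}\|\Delta_v\|_*=\sum_\xi\sigma_\xi\langle g_\xi,y_\xi\rangle\le N\big(n\tau^2+\tfrac12\big).$$

By the triangle inequality, the inner sum at level $j$ is at least $\|\sum_\xi\xi_j\sigma_\xi g_\xi\|_*$. We now average over $\sigma$. For each $j$, the signs $\xi_j\sigma_\xi$ are again independent and uniform, so

$$\frac1N\,\mathbb E\Big\|\sum_\xi\sigma_\xi g_\xi\Big\|_*\le\tau+\frac1{2n\tau}.$$

Since $\tau\le n^{-1/2}$ and $1/(n\tau)=\max\{n^{-1/2},M^{-1}\}$, the right-hand side is at most $\alpha$. $\square$

*Proof of Lemma 2.* Start with $w^{(0)}=0$. For $k\ge1$, let

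$$\rho_k=\max_{x\in Q}\big\|(|\nabla f(x)|-w^{(k-1)})_+\big\|_1.$$

Let $x_k$ attain this maximum, and put $g_k=\nabla f(x_k)$ and $w^{(k)}=\max\{w^{(k-1)},|g_k|\}$. The sequence $\rho_k$ is nonincreasing, and $\|w^{(k)}\|_1=\|w^{(k-1)}\|_1+\rho_k$. For $w=w^{(N)}$, this gives $N\rho_{N+1}\le\|w\|_1$.

For real numbers $b_k$ and any index $j$, we have $\mathbb E|\sum_k\sigma_kb_k|\ge|\mathbb E[\sigma_j\sum_k\sigma_kb_k]|=|b_j|$. Applying this in each coordinate and using Lemma 1 yields

$$\|w\|_1=\sum_i\max_{k\le N}|g_{k,i}|\le\mathbb E\Big\|\sum_{k=1}^N\sigma_kg_k\Big\|_1\le\alpha N.$$

Consequently $\rho_{N+1}\le\alpha$, which is the claim. $\square$

*Proof of Theorem 1.* Take $n=\lfloor\frac12\log_2K\rfloor\ge1$ and $N=2^n$. Then $N^2\le K$. Also $n\ge\frac14\log_2K$, which implies $\alpha\le\frac52\varepsilon$.

Let $w$ be the envelope constructed above and $W=\|w\|_1$. If $W=0$, then $\rho_1=0$, so $f$ vanishes on $Q$ and we take $h=0$ and $l_i=K/d$. Otherwise, set

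$$l_i=\frac K2\Big(\frac{w_i}W+\frac1d\Big).$$

For $x\in Q$, Lemma 2 lets us write $\nabla f(x)=p+r$ with $|p|\le w$ and $\|r\|_1\le\alpha$. Let $\|u\|_\infty\le2$. Maximizing in each coordinate gives

$$\langle p,u\rangle-\frac K{4W}\sum_iw_iu_i^2\le\sum_iw_i\Big(|u_i|-\frac K{4W}u_i^2\Big)\le\frac{W^2}K\le\alpha^2.$$

For the remainder, we use either $\langle r,u\rangle\le2\|r\|_1$ or maximize over all $u$. Since $\|r\|_2\le\alpha$,

$$\langle r,u\rangle-\frac K{4d}\|u\|_2^2\le\min\Big\{2\alpha,\frac{\alpha^2d}K\Big\}.$$

Adding the two bounds and using $\alpha\le\frac32$ and $K\le d$, we get

$$\langle\nabla f(x),u\rangle-\tfrac12\|u\|_{\mathbf L}^2\le\min\Big\{\frac72\alpha,\frac{2\alpha^2d}K\Big\}\le13\min\Big\{\varepsilon,\frac{\varepsilon^2d}K\Big\}.$$

Lemma 4 completes the proof. $\square$

### A.2 Proofs for Section 4

*Proof of Lemma 3.* The function $S$ is a maximum of affine functions, hence convex. The objective is strictly concave in $\pi$, and the entropy term has infinite slope at zero. The maximizer is therefore unique and positive, and $\partial_kS=\pi_k$. For a multiplier $\lambda$, it satisfies

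$$a_k-\lambda=\frac{\pi_k}8+\theta\log\pi_k,\qquad k=0,\dots,N. \tag{9}$$

The right-hand side is a smooth increasing bijection from $(0,\infty)$ to $\mathbb R$, with derivative $1/q_k$, where

$$q_k=\Big(\frac18+\frac\theta{\pi_k}\Big)^{-1}\le\min\Big\{8,\frac{\pi_k}\theta\Big\}.$$

The implicit function theorem, applied to $\sum_k\pi_k=1$, shows that $\lambda$ and $\pi$ are smooth in $a$. Differentiating Eq. (9) gives, with $q=(q_1,\dots,q_N)$,

$$\nabla^2S=\operatorname{diag}(q)-\frac{qq^\top}{q_0+\dots+q_N}\preceq\operatorname{diag}(q).$$

The first bound in Eq. (6) follows from $\sum_kq_k\le1/\theta$.

Next, suppose that $a_k\le a_j-\frac14$ for some $j\in\{0,\dots,N\}$. Subtracting the two instances of Eq. (9) gives $\theta\log(\pi_j/\pi_k)\ge\frac14-\frac18$, so

$$\pi_k\le e^{-1/(8\theta)}=(2N)^{-2}. \tag{10}$$

With $j=0$, this applies to every $k$ with $a_k\le\frac14$. These indices contribute at most $N(2N)^{-2}/\theta=4\log(2N)/N\le4$ to $\sum_kq_k$. Each other index contributes at most $8$, which proves the second bound in Eq. (6).

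Finally, if $a=te_k$ with $t\ge1$, then Eq. (10) applies to all $N$ indices in $\{0,\dots,N\}$ other than $k$. Hence $\pi_k\ge1-1/(4N)\ge\frac12$. $\square$

The next three proofs share the following ingredients.

*Hadamard transform.* For $N$ a power of two, let $\omega_1,\dots,\omega_N\in\{-1,1\}^N$ be the rows of a Hadamard matrix, and define $z_k(y)=\langle\omega_k,y\rangle/N$. Then

$$\|z(y)\|_2=\|y\|_2/\sqrt N\le\|y\|_\infty,\qquad z(\omega_k)=e_k.$$

*Smoothed absolute value.* For $\gamma>0$, the function $\psi_\gamma(t)=\gamma\sqrt{\gamma^2+t^2}-\gamma^2$ is even and satisfies

$$\gamma|t|-\gamma^2\le\psi_\gamma(t)\le\gamma|t|,\qquad|\psi_\gamma'|\le\gamma,\qquad0\le\psi_\gamma''\le1.$$

*Smoothness from the Hessian.* Eq. (1) holds on a convex set if $|u^\top\nabla^2f\,u'|\le L_\infty$ there for all $\|u\|_\infty,\|u'\|_\infty\le1$. For convex $f$, the Cauchy–Schwarz inequality reduces this to the case $u=u'$.

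*Second differences.* If $h$ satisfies Eq. (2) on $Q$, its second difference along coordinate $k$ with step $t$ is at most $l_kt^2$. Hence, whenever $p\pm te_k\in Q$,

$$f(p+te_k)+f(p-te_k)-2f(p)\le l_kt^2+4\sup_Q|f-h|. \tag{11}$$

*Proof of Theorem 2.* Let $N$ be the largest power of two with $2N\le\min\{d,1120K^2\}$, and put

$$\kappa=\frac KN,\qquad\gamma=\frac18\max\Big\{\frac1M,\frac1{\sqrt{\log2N}}\Big\}.$$

Since $K\ge4$, we have $\log2N\le8\log K$. Therefore

$$\frac\varepsilon{23}\le\gamma\le\frac18,\qquad\kappa\le\max\Big\{\frac{4K}d,\frac1{280K}\Big\}\le\frac1{280}. \tag{12}$$

For $x,y\in\mathbb R^N$, define

$$F(x,y)=S(a),\qquad a_k=z_k(y)+\psi_\gamma(x_k).$$

We regard $F$ as a function on $\mathbb R^d$ that ignores the other coordinates. It is convex, because $S$ is convex and increasing in each argument and every $a_k$ is convex.

We first claim that $\gamma^2\sum_kq_k\le9$ on $Q_M$. There are two cases.

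- If $M\ge\sqrt{\log2N}$, the first bound in Eq. (6) gives $\gamma^2\sum_kq_k\le\frac14$.
- Otherwise $\gamma=1/(8M)$, so $\psi_\gamma(x_k)\le\frac18$ on $Q_M$. Thus $a_k>\frac14$ implies $z_k(y)>\frac18$. As $\|z(y)\|_2\le M$, this happens for at most $64M^2$ indices. The second bound in Eq. (6) gives $\gamma^2\sum_kq_k\le(4+512M^2)/(64M^2)\le9$.

Now take a direction $(u,v)$ with $\|u\|_\infty,\|v\|_\infty\le1$. On $Q_M$, the second derivative of $F$ in this direction is at most

$$\sum_k\pi_k\psi_\gamma''(x_k)u_k^2+\sum_kq_k\big(\psi_\gamma'(x_k)u_k+z_k(v)\big)^2\le1+2\gamma^2\sum_kq_k+16\|z(v)\|_2^2\le35.$$

Hence $f=F/35$ belongs to $\mathcal F_M$.

Let $h$ be $K$-separable on $Q$. Among the $N$ coordinates of $x$, some $k$ has $l_k\le\kappa$. At the point $(0,\omega_k)$ we have $a=e_k$, so $\pi_k\ge\frac12$ by Lemma 3. Convexity of $S$ gives

$$F(\pm te_k,\omega_k)-F(0,\omega_k)\ge\tfrac12\psi_\gamma(t).$$

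Choose $t=\min\{1,\gamma/(140\kappa)\}$. By Eq. (12), $t\ge2\gamma$, so $\psi_\gamma(t)\ge\gamma t/2$. Eq. (11) then yields

$$4\sup_Q|f-h|\ge\frac{\gamma t}{70}-\kappa t^2\ge\frac{\gamma t}{140}.$$

Using Eq. (12) once more,

$$\gamma t\ge\min\Big\{\gamma,\ \frac{\gamma^2d}{560K},\ 2K\gamma^2\Big\}.$$

Here $2K\gamma\ge2K/(23\sqrt{\log K})\ge\frac14$, so the last term is at least $\gamma/4$. The theorem follows from $\gamma\ge\varepsilon/23$. $\square$

*Proof of Proposition 1.* Let $N$ be the largest power of two with $2N\le d$, so that $N>d/4$. On $\mathbb R^N$, the function $b(v)=(1-2\|v\|_2^2)_+^3$ is twice continuously differentiable, with $|b|\le1$, $\|\nabla b\|_2\le9$ and $\|\nabla^2b\|_{\rm op}\le60$. Define

$$F(x,y)=-\sum_{k=1}^Nb\big(z(y)-e_k\big)\cos x_k.$$

The open balls of radius $1/\sqrt2$ around the vectors $e_k$ are disjoint. At each point, at most one summand therefore contributes to the Hessian. Since $\|z(v)\|_2\le\|v\|_\infty$, the Hessian of $F$ is bounded by $1+2\cdot9+60=79$ as a bilinear form on $Q\times Q$. Thus $f=F/79$ is 1-smooth on $\mathbb R^d$.

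Given $h$, choose a coordinate $k$ of $x$ with $l_k\le K/N\le4K/d$. We have $f(te_k,\omega_k)=-\cos(t)/79$. Eq. (11) with $t=1$ gives

$$\frac1{90}\le\frac{2(1-\cos1)}{79}\le\frac{4K}d+4\sup_Q|f-h|.\qquad\square$$

*Proof of Proposition 2.* Here $\varepsilon=(\log K)^{-1/2}<1$.

(a) If $K\ge d$, take $h=f$. Otherwise, apply Theorem 1 to $f(2x)/4$ and rescale. This gives a convex $K$-separable $h$ on $\mathbb R^d$ with positive weights and $0\le f-h\le52\varepsilon$ on $Q_2$. A convex function satisfying Eq. (2) on all of $\mathbb R^d$ is 1-smooth with respect to $\|\cdot\|_{\mathbf L}$, so $h\in\mathcal H_K$.

For $x\in Q$, $\|s\|_\infty\le1$ and $\tau=\sqrt\varepsilon$,

$$\tau\langle\nabla h(x),s\rangle\le h(x+\tau s)-h(x)\le f(x+\tau s)-f(x)+52\varepsilon\le\tau\langle\nabla f(x),s\rangle+\frac{\tau^2}2+52\varepsilon.$$

Dividing by $\tau$ and maximizing over $s$ proves the claim.

(b) Let $N$ be the least power of two with $N\ge10^6K^4$. Then $3N\le d$ and $\log2N\le15\log K$. Put

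$$\beta=\big(8\sqrt{\log2N}\big)^{-1/2},\qquad\text{so that}\qquad\tfrac16(\log K)^{-1/4}\le\beta\le1.$$

For $x,y,y'\in\mathbb R^N$, define the convex function

$$F(x,y,y')=S(a),\qquad a_k=z_k(y)+\psi_\beta\big(\beta x_k+z_k(y')\big).$$

Along a direction $(u,v,v')$ of maximum norm at most one, the first derivative of $a_k$ has absolute value at most $|z_k(v)|+|z_k(v')|+\beta^2$. Its second derivative is at most $4$. By Lemma 3, the second derivative of $F$ is everywhere at most

$$4+3\big(8+8+16\beta^4\log2N\big)\le53.$$

Hence $f=F/53\in\mathcal F_\infty$.

Let $h\in\mathcal H_K$, and choose a coordinate $k$ of $x$ with $l_k\le K/N$. Consider the two points $p^\pm=(\pm e_k,\omega_k,0)\in Q$. At both, $a=(1+\psi_\beta(\beta))e_k$, so $\pi_k\ge\frac12$. Since $\psi_\beta'(0)=0$ and $\psi_\beta'(\pm\beta)=\pm\beta/\sqrt2$,

$$\nabla_{y'}F(p^\pm)=\pm\frac{\pi_k\beta}{\sqrt2}\,\frac{\omega_k}N.$$

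It follows that

$$\|\nabla f(p^+)-\nabla f(p^-)\|_1\ge\frac\beta{53\sqrt2}\ge\frac{(\log K)^{-1/4}}{450}.$$

On the other hand, the Cauchy–Schwarz inequality gives $\|g\|_1\le\sqrt K\|g\|_{\mathbf L^{-1}}$, so

$$\|\nabla h(p^+)-\nabla h(p^-)\|_1\le\sqrt K\,\|p^+-p^-\|_{\mathbf L}\le\frac{2K}{\sqrt N}\le\frac1{500K}\le\frac{(\log K)^{-1/4}}{1000}.$$

At one of the two points, $\|\nabla f-\nabla h\|_1$ is at least half the difference of these bounds. $\square$

### A.3 Proofs for Section 5

*Block norms.* Lemma 1 applies as stated. In the proofs of Lemma 2 and Theorem 1, replace the absolute value of a coordinate by the Euclidean norm of a block. The inequality $\mathbb E\|\sum_k\sigma_kb_k\|_2\ge\|b_j\|_2$ holds for vectors by the same argument, and the splitting $\nabla f(x)=p+r$ is obtained by rescaling each block. For Theorem 2, let the hard instance depend on one coordinate from each block, and restrict $h$ to those coordinates. $\square$

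*Proof of Theorem 3.* If $K<32$, take $h=0$, whose error is at most $\frac12\le12\varepsilon$. Otherwise, let $n=\lfloor\frac15\log_2K\rfloor\ge1$ and $N=2^n$. Then $N^5\le K$. Also $n\ge\frac1{10}\log_2K$, which implies $\alpha\le4\varepsilon$.

Write $\|\cdot\|_{\rm nuc}$ for the nuclear norm, which is dual to $\|\cdot\|_{\rm op}$, and let $|G|=(G^\top G)^{1/2}$. By the singular value decomposition, every matrix factors as

$$G=|G^\top|^{1/2}\,V\,|G|^{1/2}\qquad\text{with }\|V\|_{\rm op}\le1. \tag{13}$$

*Step 1: Greedy weights.* Put $\lambda=K/(2N)$. For $k=1,\dots,N$, define recursively

$$A_k=\lambda\sum_{j<k}|G_j^\top|,\qquad B_k=\lambda\sum_{j<k}|G_j|,$$

$$\rho_k=\max_{\|X\|_{\rm op},\|U\|_{\rm op}\le1}\ \langle\nabla f(X),U\rangle-\tfrac12\|U\|_{A_k,B_k}^2.$$

Let $(X_k,U_k)$ attain the maximum, and set $G_k=\nabla f(X_k)$. Smoothness gives $\|G_k\|_{\rm nuc}\le1$, so $\operatorname{tr}A_k+\operatorname{tr}B_k\le K$.

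Since $\rho_k\ge0$, we have $\|U_k\|_{A_k,B_k}^2\le2\langle G_k,U_k\rangle\le2$. In particular,

$$\operatorname{tr}(U_k^\top|G_j^\top|U_k)+\operatorname{tr}(U_k|G_j|U_k^\top)\le\frac2\lambda\qquad\text{for }j<k. \tag{14}$$

*Step 2: A test matrix.* We combine the $U_k$ in the manner of a Riesz product. Let $P_k=(I-|U_k^\top|)^{1/2}$ and $P_k'=(I-|U_k|)^{1/2}$. For signs $\sigma_k$, define

$$Z_0=0,\qquad Z_k=\sigma_kU_k+P_kZ_{k-1}P_k'.$$

Applying Eq. (13) to $U_k$, we can write

$$Z_k=\begin{pmatrix}|U_k^\top|^{1/2}&P_k\end{pmatrix}\begin{pmatrix}\sigma_kV&0\\0&Z_{k-1}\end{pmatrix}\begin{pmatrix}|U_k|^{1/2}\\P_k'\end{pmatrix}.$$

The first factor has orthonormal rows and the last has orthonormal columns. By induction, $\|Z_k\|_{\rm op}\le1$.

The map $T_k(Y)=P_kYP_k'$ is self-adjoint for the trace inner product and does not increase the spectral norm. Unrolling the recursion gives $Z_N=\sum_j\sigma_jT_N\cdots T_{j+1}U_j$. For random signs, Lemma 1 therefore yields

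$$\sum_{j=1}^N\langle G_j,T_N\cdots T_{j+1}U_j\rangle=\mathbb E\Big\langle\sum_j\sigma_jG_j,Z_N\Big\rangle\le\alpha N. \tag{15}$$

*Step 3: Later steps barely affect earlier gradients.* Let $j<k$. Since $0\le1-\sqrt{1-s}\le s$ on $[0,1]$, we have $(I-P_k)^2\preceq U_kU_k^\top$. We apply Eq. (13) to $G_j$ and bound the nuclear norm of a product by the product of the Frobenius norms:

$$\|(I-P_k)G_j\|_{\rm nuc}\le\big\|(I-P_k)|G_j^\top|^{1/2}\big\|_F\,\|G_j\|_{\rm nuc}^{1/2}\le\operatorname{tr}(U_k^\top|G_j^\top|U_k)^{1/2}.$$

In the same way, $\|G_j(I-P_k')\|_{\rm nuc}\le\operatorname{tr}(U_k|G_j|U_k^\top)^{1/2}$. As $G_j-T_kG_j=(I-P_k)G_j+P_kG_j(I-P_k')$, Eq. (14) implies

$$\|G_j-T_kG_j\|_{\rm nuc}\le\frac2{\sqrt\lambda}.$$

Hence $|\langle G_j,T_kY-Y\rangle|\le2/\sqrt\lambda$ whenever $\|Y\|_{\rm op}\le1$. Removing the maps $T_k$ from Eq. (15) one at a time, outermost first, we find

$$\sum_{j=1}^N\rho_j\le\sum_{j=1}^N\langle G_j,U_j\rangle\le\alpha N+\binom N2\frac2{\sqrt\lambda}.$$

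Some index $k$ therefore satisfies

$$\rho_k\le\alpha+\sqrt{\frac{2N^3}K}\le\alpha+\frac{\sqrt2}N\le\frac32\alpha,$$

where the last step uses $N\ge2\sqrt n$.

*Step 4: Conclusion.* For $\|X\|_{\rm op}\le1$ and $\|U\|_{\rm op}\le2$, we apply the definition of $\rho_k$ to $U/2$ and obtain

$$\langle\nabla f(X),U\rangle-\tfrac12\|U\|_{A_k,B_k}^2\le2\rho_k\le3\alpha\le12\varepsilon.$$

Lemma 4 now gives the approximant.

For optimality, let $d=\min\{m,m'\}$ and $f(X)=f_0(X_{11},\dots,X_{dd})$, where $f_0$ is the function of Theorem 2. Diagonal entries are bounded by the spectral norm, and the nuclear norm of a diagonal matrix is the $\ell_1$-norm of its diagonal. Thus $f$ is convex and 1-smooth on the spectral ball of radius $M$.

The restriction of a two-sided $K$-separable function to diagonal matrices is $K$-separable, with $l_i=A_{ii}+B_{ii}$. If $d\ge1120K^2$, then $\varepsilon d/K\ge1$, and Theorem 2 gives an error of at least $c\,\varepsilon$. $\square$
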